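# Regret Limits of Learning from Returns in Heavy-Tailed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes (MDPs) with known transitions, an adaptive adversary, and losses with a bounded $\varepsilon$-th moment, $\varepsilon\in(1,2]$. Put $\alpha=1/\varepsilon$. A recent policy optimization (PO) algorithm has regret $\widetilde O(H^{1+\alpha}(SA)^{1-\alpha}T^\alpha)$ with $S$ states, $A$ actions, horizon $H$ and $T$ episodes. Its guarantee persists when losses may be *deferred* to later steps of the episode, and when only the total return is observed. We ask how far it can be improved in these two settings.

With deferred losses, the minimax regret is
$$\min\{HT,\ H^{1+\alpha}(SA)^{1-\alpha}T^\alpha,\ H^{2-\alpha}\sqrt{SA}\,T^\alpha\}$$
up to a factor $O_\varepsilon(\lceil\log_AH\rceil)$. The PO bound is therefore optimal up to logarithms when $SA\ge H^2$ and $T$ is large.

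With the original loss model and return feedback, the minimax regret for $\varepsilon\ge4/3$ is $\min\{HT,H^{2-\alpha}(SA)^{1-\alpha}T^\alpha\}$ up to logarithms. For $\varepsilon<4/3$ we place the horizon exponent between $2-\alpha$ and $1/2+\alpha$. Our lower bounds do not cover the original loss model with per-step feedback.

## 1 Introduction

Under heavy tails, a learner must trade the variance caused by rare large losses against the bias caused by clipping them (Bubeck et al., 2013). Chen et al. (2026) give the first best-of-both-worlds guarantees for heavy-tailed MDPs. Anonymous (2026), cited below as [PO], improves them with a policy optimization algorithm; see also Zhao et al. (2027). For known transitions, the leading adversarial term of [PO] is
$$\sigma^\alpha H^{1+\alpha}(SA)^{1-\alpha}T^\alpha(\log T)^{1-\alpha},\tag{1}$$
where $\sigma$ bounds the $\varepsilon$-th moment of each loss.

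This algorithm learns from Monte Carlo returns and never needs to know which step caused a loss. For bounded losses, the cost of learning this way is understood: with return feedback the minimax regret is $\widetilde\Theta(H^{3/2}\sqrt{SAT})$ (Lancewicki & Mansour, 2025), which agrees with (1) at $\varepsilon=2$. As tails get heavier, however, the exponent $1+\alpha$ rises toward $2$, while the heavy-tailed version of the known hard instance gives $2-\alpha$, which falls toward $1$. Which exponent is right for a learner that relies on returns?

We show that each is right in its own setting. The difference is whether the noise in a loss may depend on earlier steps of the episode.

**Table 1:** Regret with known transitions for large $T$, omitting logarithms and the factor $\sigma^\alpha T^\alpha$.

| Result | Losses | Feedback | Upper bound | Lower bound |
|---|---|---|---|---|
| Lancewicki & Mansour (2025) | bounded ($\alpha=1/2$) | return | $H^{3/2}\sqrt{SA}$ | same |
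| [PO] | tabular | step | $H^{1+\alpha}(SA)^{1-\alpha}$ | – |
| Theorem 4.2, $SA\ge H^2$ | deferred | either | $H^{1+\alpha}(SA)^{1-\alpha}$ | same |
| Theorem 4.2, $SA\le H^2$ | deferred | either | $H^{2-\alpha}\sqrt{SA}$ | same |
| Theorem 4.3, $\varepsilon\ge4/3$ | tabular | return | $H^{2-\alpha}(SA)^{1-\alpha}$ | same |
| Theorem 4.3, $\varepsilon<4/3$ | tabular | return | $H^{1/2+\alpha}(SA)^{1-\alpha}$ | $H^{2-\alpha}(SA)^{1-\alpha}$ |

**Challenges of Learning from Heavy-tailed Returns** The proofs rest on three ideas.

(i) *Graded outliers.* A trajectory that meets few good actions has a small mean, which can be hidden in very rare, very large outliers. The optimal policy needs more frequent, smaller ones. We let the outlier size depend on the number of good actions met, so an uninformed learner sees only the least informative kind.

(ii) *Posterior matching.* A partly informed learner could escape this regime. Our adversary prevents that by coupling the posterior back to the prior before every episode. Each episode then leaks no more information than the first, while one fixed policy stays good throughout.

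(iii) *Hindsight clipping.* For tabular losses, clipping biases the evaluation of an action in proportion to how long the action affects the trajectory. A state holds at most $\log S$ nats about past actions, so long-lasting effects are weak on average. We separate effects by duration and clip each at its own level.

**Main Results and Broader Implications** Table 1 summarizes the adversarial rates. We also prove lower bounds for the gap-dependent and corruption terms of [PO] under deferred losses (Theorem 4.4). For $SA\ge H^2$, any polynomial improvement of (1) must use a property of tabular losses that the analysis of [PO] leaves unused. Theorem 4.3 exploits one such property and gains a factor $H^{\min\{2\alpha-1,1/2\}}$, up to logarithms, despite receiving less feedback.

## 2 Preliminaries

The state space has layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$, and $h(s)$ is the layer of $s$. There are at most $S$ states in total, each reachable, and $A$ actions. Throughout, $H\ge8$, $S\ge H+1$, $A\ge2$ and $T\ge2$. The learner knows the transition kernel and $(\varepsilon,\sigma,T)$. A trajectory is $\tau=(s_h,a_h)_{h<H}$, and we write $\ell(\tau)=\sum_h\ell(s_h,a_h)$. The occupancy measures $\mu^\pi(s,a)$ form a polytope $\Omega$.

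**Learning Protocol** Before episode $t$, the environment uses the history $\mathcal F_{t-1}$ to choose the joint law of a family $(Y_{t,h}(\tau))_{h,\tau}$. Given the history, this family is drawn independently of the learner's trajectory $\tau_t$. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$.

The learner always sees $\tau_t$. At the end of the episode it also sees every $Y_{t,h}(\tau_t)$ under *step feedback*, and only $R_t=\sum_hY_{t,h}(\tau_t)$ under *return feedback*.

**Definition 2.1 (Loss Models).** Losses are *deferred* if $Y_{t,h}(\tau)$ depends on $\tau$ only through $(s_j,a_j)_{j\le h}$ and, for some $\mathcal F_{t-1}$-measurable function $\ell_t$ on state-action pairs,
$$\mathbb E_t|Y_{t,h}(\tau)|^\varepsilon\le\sigma,\qquad \mathbb E_t\sum_hY_{t,h}(\tau)=\ell_t(\tau)\qquad\text{for all }h,\tau .$$
They are *tabular* if, in addition, $Y_{t,h}(\tau)=Y_t(s_h,a_h)$ for a random table $Y_t$ with arbitrarily dependent entries.

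Both classes are closed under mixtures. The setting of [PO] is tabular losses with step feedback. Deferred losses keep its moment bound and its additive means, but an action's cost may be paid later in the episode.

Let $V_t^\pi,Q_t^\pi$ be the value functions for $\ell_t$, and let $\bar Q_t=Q_t^{\pi_t}-V_t^{\pi_t}$ for a Markov policy $\pi_t$. The regret is
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(\ell_t(\tau_t)-V_t^\pi(s_0)\big).$$
The minimax regret is its supremum over MDPs, infimum over learners, and supremum over environments and deterministic $\pi$. We denote it by $\mathfrak R^{\rm def}$ for deferred losses with either feedback, and by $\mathfrak R^{\rm tab}$ for tabular losses with return feedback. Our lower bounds allow randomized, history-dependent learners. Our upper bounds use Markov policies.

**Definition 2.2 (Self-bounding Constraint, as in [PO]).** Let $\Delta(s,\pi^\star(s))=0$ and $\Delta(s,a)>0$ otherwise. An environment is $(\pi^\star,\Delta,\mathcal C)$ self-bounding if $\mathrm{Reg}_T(\pi^\star)\ge\mathbb E\sum_t\Delta(\tau_t)-\mathcal C$.

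**Additional Notation** Let $q=\varepsilon/(\varepsilon-1)$, so $1/q=1-\alpha$. Put $L_\sigma=\sigma^\alpha$ and
$$\Phi=L_\sigma H^{2-\alpha}(SA)^{1-\alpha}T^\alpha,\qquad K=\min\{H,\sqrt{SA}\},\qquad \mathcal U_0=(HL_\sigma)^q\sum_{s,\,a\ne\pi^\star(s)}\Delta(s,a)^{1-q}.$$
Under Definition 2.2, the leading terms of [PO] are
$$\mathcal U_0\log T+(\mathcal U_0\log T)^{1-\alpha}\mathcal C^\alpha.\tag{2}$$
The map $\mathrm{clip}_M$ projects onto $[-M,M]$. The positive constants $c,C$ are universal, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$.

## 3 Hard Instances and Algorithm

**Staged MDP** Let $\bar W=\lfloor(S-1)/H\rfloor\ge S/(2H)$. For an integer $1\le m\le\min\{\bar W,\lceil H/A\rceil\}$, set
$$D=1+\lceil\log_Am\rceil,\quad W=\lfloor\bar W/m\rfloor,\quad B=mA,\quad n=\Big\lfloor\frac{H-1}{2D}\Big\rfloor,\quad H_0=H-1-nD .$$
After $s_0$ come $n$ stages of $D$ layers each, followed by $H_0$ single-state layers and the terminal state. A stage consists of $W$ trees. Each tree has $m$ leaves in the last layer of the stage and branching at most $A$. The episode enters each stage at a uniformly random root, and the learner's actions steer it to a leaf.

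The $B$ leaf-action pairs of a tree are its *arms*. Every layer has at most $\bar W$ states, so there are at most $S$ states. Since $H\ge8$,
$$D\le\lceil\log_AH\rceil\le\frac{H-1}{2},\qquad \frac H{5D}\le n\le\frac H2,\qquad H_0\ge\frac H3,\qquad WB\ge\frac{SA}{4H}.\tag{3}$$

A parameter $\theta\in[B]^{nW}$ plants one arm in each tree, and $\pi_\theta$ is a deterministic policy that always reaches the planted arm. Define
$$f_\theta(\tau)=\#\{\text{planted arms on }\tau\}-n/B .$$
This function is additive along $\tau$. If $\theta$ has the uniform law $U$, then $f_\theta(\tau)$ is a centered $\mathrm{Bin}(n,1/B)$ variable for every $\tau$.

**Graded Outliers** For $0<p\le1/8$, let $x_k=(5p)^{-\alpha}k^{1-q}$. The law $\nu_0$ puts mass $p/k^2$ on each of $\pm x_k$, $k\ge1$, and the rest on $0$. For $u\ne0$ with $p(1+|u|)^q\le1/8$, put $k=\lceil|u|\rceil$. The law $\nu_u$ is obtained from $\nu_0$ by moving mass $p|u|k^{q-1}$ from $0$ to $-\mathrm{sign}(u)x_k$.

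**Hindsight Weights** For the algorithms, rescale so that $HL_\sigma=1$. Let $\mu_t=\mu^{\pi_t}$. For $s\in\mathcal S_h$, define
$$\xi^0_t(s,a)=\frac{\mathbb 1\{s_h=s\}}{\mu_t(s,a)}\big(\mathbb 1\{a_h=a\}-\pi_t(a\mid s)\big),\qquad \xi^j_t(s,a)=\mathbb E_t\big[\xi^0_t(s,a)\mid s_h,s_{k_j}\big],$$
where $k_j=\min\{H,h+2^{j-1}\}$ for $j\ge1$. These weights are computable from $\pi_t$ and the kernel. With $J=\lceil\log_2H\rceil$ we have $\xi_t^{J+1}=0$, because $s_H$ is deterministic. Our estimators of $\bar Q_t$ are
$$G_t^{\rm def}=\mathrm{clip}_M(R_t)\,\xi_t^0,\qquad G_t^{\rm tab}=\sum_{j=0}^J\mathrm{clip}_{M_j}(R_t)\,\big(\xi_t^j-\xi_t^{j+1}\big).\tag{4}$$

**Overall FTRL Update** We run follow-the-regularized-leader (FTRL) on $\Omega$ with a scale $\Lambda\ge8$ and an index $\kappa\in\{1/2,1\}$. The regularizers are $\Psi_{1/2}(x)=-2\sum_{s,a}\sqrt{x(s,a)}$ and $\Psi_1(x)=-\sum_{s,a}\log x(s,a)$. The update also takes a predictable bias allowance $e_t\ge0$ and second-moment bound $v_t\ge0$. All parameters are set in Appendix C.

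> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Compute $\mu_t=\arg\min_{x\in\Omega}\langle x,\sum_{i<t}g_i\rangle+\Lambda\Psi_\kappa(x)$.
> 2. Play $\pi_t(a\mid s)\propto\mu_t(s,a)$, observe $(\tau_t,R_t)$, and form $G_t$ by (4).
> 3. Coordinatewise, set $d_t=\min\{2,\ e_t+4\mu_t^\kappa v_t/\Lambda\}$ and $\widehat G_t=\mathrm{clip}_{\Lambda/(4\mu_t^\kappa)}(G_t)\,\mathbb 1\{d_t<2\}$.
> 4. Set $g_t=\widehat G_t-d_t$.

## 4 Analysis

We first record that the guarantees of [PO] apply in both of our settings.

**Proposition 4.1.** The known-transition guarantees of [PO] (its Theorems B.1 and B.2, whose leading terms are (1) and (2)) hold for deferred losses with step feedback, with no change to the algorithm. They also hold with return feedback if each suffix return is replaced by $R_t$.

The remaining results do not rely on the analysis of [PO].

**Theorem 4.2 (Deferred Losses).** For every $\varepsilon\in(1,2]$ and either feedback,
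$$\frac{c_\varepsilon}{\lceil\log_AH\rceil}\min\{L_\sigma HT,K^{2\alpha-1}\Phi\}\le\mathfrak R^{\rm def}\le26\min\{L_\sigma HT,K^{2\alpha-1}\Phi\}.$$

When $SA\ge H^2$, the quantity $K^{2\alpha-1}\Phi$ is exactly (1) without its logarithm. When $A\ge H$, the two bounds match up to a factor depending only on $\varepsilon$.

**Theorem 4.3 (Tabular Losses, Return Feedback).** Let $\iota=\log T+\log^2H\log S$. For every $\varepsilon\in(1,2]$,
$$c\min\{L_\sigma HT,\Phi\}\le\mathfrak R^{\rm tab}\le C\iota\min\{L_\sigma HT,H^{(2\alpha-3/2)_+}\Phi\}.$$
In particular, the bounds match up to $O(\iota)$ for $\varepsilon\ge4/3$.

**Theorem 4.4 (Gap and Corruption Terms).** Consider deferred losses with step feedback.

(a) Suppose the transitions do not depend on the actions, and a learner has regret $T^{o(1)}$ in every i.i.d. environment. For any gap function $\Delta\le L_\sigma/8$, on the deterministic losses $Y(s,a)=\Delta(s,a)$,
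$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\pi^\star)}{\log T}\ge\frac12\sum_{s,\,a\ne\pi^\star(s)}\Big(\frac{(H-h(s))L_\sigma}4\Big)^q\Delta(s,a)^{1-q}.$$

(b) Let $A\ge H$, $0<\delta\le L_\sigma$ and $H\delta\le\mathcal C\le H\delta T$. On the staged MDP, every learner faces a $(\pi^\star,\Delta,\mathcal C)$ self-bounding environment, with all positive gaps equal to $\delta$, in which
$$\mathrm{Reg}_T(\pi^\star)\ge c_\varepsilon\min\{L_\sigma\mathcal C/\delta,\ \mathcal U_0^{1-\alpha}\mathcal C^\alpha\}.$$

Part (a) matches $\mathcal U_0$ term by term, up to $c_\varepsilon$, on the first half of the horizon. Part (b) matches the second term of (2) up to its logarithm when $\mathcal C$ is large.

The adversarial lower bounds all come from the next lemma, which reduces $T$ episodes to one.

**Lemma 4.5 (Posterior Matching).** On the staged MDP, suppose each $\theta$ has a one-episode loss law $\mathcal E_\theta$ with mean return $-\eta f_\theta(\tau)$, where $\eta>0$. Let $\mathsf O_{\theta,\tau}$ be the law of its loss feedback on $\tau$. Suppose that for some law $\mathsf O$ and all $\tau$,
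$$\mathbb E_{\theta\sim U}\,\mathrm{KL}(\mathsf O_{\theta,\tau}\,\|\,\mathsf O)\le\frac{nW}{8T}.\tag{5}$$
Then for every learner there are a $\theta$ and an adaptive environment, playing mixtures of the laws $\mathcal E_{\theta'}$, such that $\mathrm{Reg}_T(\pi_\theta)\ge\eta nT/4$.

*Proof.* Draw $\theta\sim U$ and define the environment recursively. Let $\rho_t$ be the law of $\theta$ given $\mathcal F_{t-1}$. Choose, measurably, a coupling of $\rho_t$ and $U$ that minimizes the expected Hamming distance $d_{\rm Ham}$. Draw $\theta_t'$ from this coupling given $\theta$, and use $\mathcal E_{\theta'_t}$. For each fixed $\theta$, this is an environment of the stated form.

The learner and the kernel contribute likelihood factors that do not involve $\theta$. Hence, given $\mathcal F_{t-1}$, the trajectory $\tau_t$ is independent of $(\theta,\theta'_t)$. Moreover, $\theta'_t$ is exactly uniform given $\mathcal F_{t-1}$. The learner's expected loss is therefore $-\eta\,\mathbb Ef_{\theta'_t}(\tau_t)=0$.

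Let $O_t$ be the loss feedback. By data processing and (5),
$$I(\theta;\tau_t,O_t\mid\mathcal F_{t-1})=I(\theta;O_t\mid\mathcal F_{t-1},\tau_t)\le I(\theta'_t;O_t\mid\mathcal F_{t-1},\tau_t)\le\frac{nW}{8T}.$$
The chain rule gives $\mathbb E\,\mathrm{KL}(\rho_t\|U)\le nW/8$. Lemma D.1 and Jensen's inequality then give $\mathbb E\,d_{\rm Ham}(\theta,\theta'_t)\le nW/4$.

Each tree is visited with probability $1/W$. Since $B\ge2$, the expected loss of $\pi_\theta$ in episode $t$ is
$$-\eta\Big(n-\frac{\mathbb E\,d_{\rm Ham}(\theta,\theta'_t)}W-\frac nB\Big)\le-\frac{\eta n}4 .$$
Sum over $t$ and fix a $\theta$ whose regret is at least the average. ∎

## 5 Conclusion

The horizon exponent $1+1/\varepsilon$ of [PO] is optimal for deferred losses when $SA\ge H^2$. For tabular losses it can be lowered for every $\varepsilon<2$ using returns alone, and $2-1/\varepsilon$ is the limit for that feedback when $\varepsilon\ge4/3$. We do not determine the tabular exponent for $\varepsilon<4/3$. We also leave open whether Theorem 4.2 holds against oblivious adversaries.

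## A Additional Literature Review

**Learning from Returns** Cohen et al. (2021) introduce adversarial MDPs with return feedback. Lancewicki & Mansour (2025) observe that losses incurred before a state cancel from comparisons between its actions, which is the idea behind Proposition 4.1. Ito et al. (2025) use return-based advantage estimates in FTRL over occupancy measures. Levy et al. (2026) treat unknown transitions. These works assume bounded losses, and we know of no earlier minimax rates for heavy-tailed return feedback in MDPs. With bounded tabular losses and step feedback, the rate is the smaller $\widetilde\Theta(\sqrt{HSAT})$ (Zimin & Neu, 2013; see also Li & Tsuchiya, 2026).

**Heavy Tails** Subtracting a bonus to pay for clipping is due to Zhao et al. (2025). They and Tajdini et al. (2025) obtain upper bounds with a square-root dependence on dimension for finite-armed heavy-tailed linear bandits. The $\sqrt{SA}$ branch of Theorem 4.2 is an MDP counterpart. Hiding a mean in rare outliers follows Bubeck et al. (2013) and Tajdini et al. (2025).

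**Other Borrowed Ideas** Mapping the posterior back to the prior is the posterior matching principle of feedback communication (Shayevitz & Feder, 2011), which we use here to build an adversary. Conditioning an action's weight on a later state comes from hindsight credit assignment (Harutyunyan et al., 2019). We add the duration-dependent clipping and its analysis. The shared Gaussian noise in Appendix B.2 is from Cohen et al. (2017). Theorem 4.4 follows the patterns of Lai & Robbins (1985) and Ito (2021).

## B Proofs of the Lower Bounds

### B.1 Deferred Losses

**Lemma B.1.** The law $\nu_u$ is well defined. It has mean $-5^{-\alpha}p^{1/q}u$ and $\varepsilon$-th absolute moment at most $1$, and
$$\mathrm{KL}(\nu_u\|\nu_0)\le2pu^2(1+|u|)^{2q}.$$

*Proof.* We have $\nu_0(0)\ge1-4p\ge1/2$, and the moved mass $w=p|u|k^{q-1}$ is at most $pk^q\le1/8$. The mean follows from the symmetry of $\nu_0$.

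Since $(q-1)\varepsilon=q$, we have $x_k^\varepsilon=k^{-q}/(5p)$. Thus $\nu_0$ has moment at most $4/5$, and the moved mass adds at most $1/5$. Finally,
$$\mathrm{KL}(\nu_u\|\nu_0)\le\chi^2(\nu_u\|\nu_0)\le w^2(k^2/p+2)\le2pu^2k^{2q}.\qquad∎$$

*Proof of the lower bound in Theorem 4.2.* Take $m=\min\{\bar W,\lceil H/A\rceil\}$ and $r=\sqrt{1+n/B}$, and write $u=f_\theta(\tau)/r$. Since $|f_\theta|\le n$ and $r\le2n$, we have $1+|u|\le3n/r$.

Under $\mathcal E_\theta$, the first $1+nD$ losses are zero. The last $H_0$ losses all equal $L_\sigma X$, where $X\sim\nu_u$ is generated from one uniform variable by the quantile map. The value $u$ is determined before these last layers. So, provided $p\le\frac18(r/3n)^q$, Lemma B.1 shows that these are deferred losses with
$$\eta=5^{-\alpha}L_\sigma H_0\,p^{1/q}/r .$$
Either feedback is equivalent to observing $X$.

By Lemma D.2, for $\theta\sim U$ and real $k\ge2$,
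$$\mathbb E|u|^k\le C_k\frac{n/B+(n/B)^{k/2}}{r^k}\le2C_k\frac n{n+B}.$$
Using $k=2$ and $k=2q+2$ in Lemma B.1 gives $\mathbb E\,\mathrm{KL}(\nu_u\|\nu_0)\le C_\varepsilon pn/(n+B)$. Hence (5) holds for
$$p=\min\Big\{\frac18\Big(\frac r{3n}\Big)^q,\ \frac{W(n+B)}{8C_\varepsilon T}\Big\}.$$
Since $n+B=Br^2$, Lemma 4.5 gives regret at least
$$c_\varepsilon L_\sigma H\min\big\{T,\ n(WB)^{1-\alpha}r^{1-2\alpha}T^\alpha\big\}.$$

Finally, $B\ge\min\{SA/(2H),H\}$ and $n\le H/2$ imply $r^2\le2H^2/K^2$. Together with (3) and $1-2\alpha\le0$, this yields
$$n(WB)^{1-\alpha}r^{1-2\alpha}\ge\frac cD\,K^{2\alpha-1}(HSA)^{1-\alpha}.\qquad∎$$

### B.2 Tabular Losses

*Proof of the lower bound in Theorem 4.3.* Take $m=1$, so $D=1$, $B=A$ and $W=\bar W$. Draw independent $\zeta\sim\mathrm{Bernoulli}(p)$ and $Z\sim N(0,1)$. Under $\mathcal E_\theta$, let $Y(s,a)=L_\sigma p^{-\alpha}\zeta\,y(s,a)$, where

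- $y(s,a)=1/A-\mathbb 1\{(s,a)\text{ is planted}\}$ on arms;
- $y(s,a)=Z$ on the last $H_0$ layers;
- $y(s_0,a)=0$.

Each entry has $\varepsilon$-th moment at most $\sigma$, and $\eta=L_\sigma p^{1-\alpha}$.

The return is $L_\sigma p^{-\alpha}\zeta(H_0Z-f_\theta(\tau))$. Its KL divergence from the same law with $f_\theta$ replaced by $0$ is $pf_\theta(\tau)^2/(2H_0^2)$. The average of this over $\theta\sim U$ is at most $pn/(2AH_0^2)$. So (5) holds for $p=\min\{1,WAH_0^2/(4T)\}$. Lemma 4.5 and (3) give regret at least $c\min\{L_\sigma HT,\Phi\}$. ∎

### B.3 Gap and Corruption Terms

*Proof of Theorem 4.4.* (a) Fix $s$ and $a\ne\pi^\star(s)$. Put $h=h(s)$ and
$$p=\Big(\frac{4\Delta(s,a)}{(H-h)L_\sigma}\Big)^q\le\frac14 .$$
Define an alternative environment $\mathbb P'$ as follows. On trajectories through $(s,a)$, with probability $p$, all losses from step $h$ onward are lowered by $L_\sigma p^{-\alpha}/2$. The moment bound holds by Minkowski's inequality. The mean return is still additive, with $\ell(s,a)$ changed to $-\Delta(s,a)$, so $a$ becomes the unique optimal action at $s$.

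Let $N$ count the visits to $(s,a)$. The laws of the observations satisfy
$$\mathrm{KL}(\mathbb P\|\mathbb P')=-\log(1-p)\,\mathbb EN\le2p\,\mathbb EN.$$
Every policy visits $s$ with the same probability $\mu(s)>0$. Let $E=\{N\ge\mu(s)T/2\}$. Markov's inequality and the regret assumption give $\mathbb P(E)\le T^{-1+o(1)}$.

On $E^c$, either $s$ is visited fewer than $3\mu(s)T/4$ times, or other actions are taken there at least $\mu(s)T/4$ times. Hoeffding's and Markov's inequalities give $\mathbb P'(E^c)\le T^{-1+o(1)}$. By Lemma D.3, $\mathbb EN\ge(1-o(1))\log T/(2p)$. Multiply by $\Delta(s,a)$ and sum over pairs.

(b) Here $K=H$ and $D=1$. Run the environment of Appendix B.1 for $T_0=\lfloor\mathcal C/(H\delta)\rfloor$ episodes, and let $\pi^\star=\pi_\theta$. Afterwards use the deterministic losses $\delta\,\mathbb 1\{a\ne\pi^\star(s)\}$.

The first phase has nonnegative regret and total gap at most $H\delta T_0\le\mathcal C$. In the second phase, regret equals the expected total gap. So Definition 2.2 holds, and the regret is at least
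$$c_\varepsilon L_\sigma\min\{HT_0,H^{1+\alpha}(SA)^{1-\alpha}T_0^\alpha\}.$$
Conclude using $T_0\ge\mathcal C/(2H\delta)$ and $\mathcal U_0^{1-\alpha}\le HL_\sigma(SA)^{1-\alpha}\delta^{-\alpha}$. ∎

## C Proofs of the Upper Bounds

### C.1 Properties of Returns

*Proof of Proposition 4.1.* Appendix B of [PO] uses the loss distribution only through its Lemma B.5, its Lemma B.7, and the bound $|\bar Q_t|\le2HL_\sigma$ in its equation (137). We verify all three for deferred losses. Fix $s\in\mathcal S_h$, and let $R$ be either $R_t$ or the suffix return from step $h$.

First, Minkowski's inequality gives $\mathbb E_t[|R|^\varepsilon\mid\tau_t]\le H^\varepsilon\sigma$. This is the bound taken from Lemma B.5, and it implies the moment and tail bounds of Lemma B.7.

Second, the steps before $h$ and their losses are independent of $a_h$ given $s_h$. Hence
$$\mathbb E_t[R\mid s_h=s,a_h=a]=Q_t^{\pi_t}(s,a)+\phi_t(s)$$
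for some $\phi_t(s)$ that does not depend on $a$. The centered weight of [PO] has conditional mean zero given $s_h$, so it cancels $\phi_t(s)$. This gives the mean identity of Lemma B.7.

Third, $|\ell_t(\tau)|\le HL_\sigma$ for every $\tau$. After fixing a prefix that ends in $s$, the advantage $\bar Q_t(s,a)$ is a difference of two averages of $\ell_t(\tau)$. So $|\bar Q_t|\le2HL_\sigma$. ∎

From now on $HL_\sigma=1$. The argument above gives
$$\mathbb E_t[|R_t|^\varepsilon\mid\tau_t]\le1,\qquad \mathbb E_t[R_t\xi_t^0]=\bar Q_t,\qquad|\bar Q_t|\le2,$$
and every learner has regret at most $2T$. Define $b_M(\tau)=\mathbb E_t[R_t-\mathrm{clip}_M(R_t)\mid\tau_t=\tau]$. The moment bound implies
$$|b_M|\le M^{1-\varepsilon},\qquad\mathbb E_t[\mathrm{clip}_M(R_t)^2\mid\tau_t]\le M^{2-\varepsilon}.\tag{6}$$

### B.1$'$ is not needed; we proceed to the FTRL bound.

### C.2 The Master Bound

**Lemma C.1.** Suppose that, coordinatewise, $\mathbb E_tG_t^2\le v_t$ and $|\mathbb E_tG_t-\bar Q_t|\le e_t+e'_t$. Suppose also that $e'_t\ge0$ and $\langle x,e'_t\rangle\le\gamma$ for all $x\in\Omega$. Then Algorithm 1 satisfies
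$$\mathrm{Reg}_T(\pi)\le\mathsf P_\kappa+4\,\mathbb E\sum_t\langle\mu_t,d_t\rangle+2\gamma T,$$
where $\mathsf P_{1/2}=2\Lambda\sqrt{HSA}$ and $\mathsf P_1=\Lambda SA\log T+2$.

*Proof.* Every $\mu_t$ is positive, because $\Omega$ contains a positive point and the gradient of $\Psi_\kappa$ diverges at zero.

Where $d_t<2$, the clipping in step 3 changes the mean by at most $4\mu_t^\kappa v_t/\Lambda$. Where $d_t=2$, we have $\widehat G_t=0$ and $|\bar Q_t|\le2$. In both cases $|\mathbb E_t\widehat G_t-\bar Q_t|\le d_t+e'_t$. By the performance-difference identity, for $x\in\Omega$,
$$\langle\mu_t-x,\ell_t\rangle=\langle\mu_t-x,\bar Q_t\rangle\le\langle\mu_t-x,\mathbb E_tg_t\rangle+2\langle\mu_t,d_t\rangle+2\gamma.\tag{7}$$

Next apply Lemma D.4. In a given coordinate, put $z=g_t\mu_t^\kappa/\Lambda$, so that $|z|\le1/4+2/\Lambda\le1/2$. The stability term of that coordinate, maximized over all positive values of $\mu_{t+1}$, equals $\Lambda\sqrt{\mu_t}\,z^2/(1+z)$ for $\kappa=1/2$ and $\Lambda(z-\log(1+z))$ for $\kappa=1$. Both are at most $2\mu_t^{1+\kappa}g_t^2/\Lambda$. The conditional mean of this quantity is at most
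$$\frac{4\mu_t^{1+\kappa}}\Lambda\big(v_t\mathbb 1\{d_t<2\}+d_t^2\big)\le2\mu_td_t .$$

Combining this with (7) proves the claim against $x$, with $\Lambda(\Psi_\kappa(x)-\Psi_\kappa(\mu_1))$ in place of $\mathsf P_\kappa$.

For $\kappa=1/2$, take $x=\mu^\pi$ and use $\sum\sqrt{\mu_1}\le\sqrt{HSA}$. For $\kappa=1$, take $x=(1-1/T)\mu^\pi+\mu_1/T$. This changes the regret by at most $2$, and $\Psi_1(x)-\Psi_1(\mu_1)\le SA\log T$. ∎

### C.3 Deferred Losses

*Proof of the upper bound in Theorem 4.2.* Set
$$M=\Big(\frac{TK^2}{HSA}\Big)^\alpha,\quad\beta=M^{1-\varepsilon},\quad\kappa=\frac12,\quad\Lambda=\frac{8M\sqrt{HSA}}K,\quad v_t=\frac{M\beta}{\mu_t},\quad e_t=\frac{K\beta}{SA\,\mu_t}.$$
In our normalization, $KT\beta=K^{2\alpha-1}\Phi$. If $M<1$, the trivial bound $2T$ suffices. Otherwise $\Lambda\ge8$. The second-moment condition follows from (6) and $\mathbb E_t(\xi^0_t)^2\le1/\mu_t$.

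The bias of $G_t^{\rm def}$ is $-z$, where
$$z(s,a)=\mathbb E_t[b_M\mid s,a]-\mathbb E_t[b_M\mid s],\qquad |z|\le2\beta.$$
The variables $z(s_h,a_h)$ are martingale differences, and $\mathbb E_t[b_M\,z(s_h,a_h)]=\mathbb E_t\,z(s_h,a_h)^2$. Bessel's inequality gives $\langle\mu_t,z^2\rangle\le\mathbb E_tb_M^2\le\beta^2$.

Put $e'_t=\min\{2\beta,z^2/e_t\}$, so that $|z|\le e_t+e'_t$. Every $x\in\Omega$ has total mass $H$ and entries at most $1$. Therefore
$$\langle x,e'_t\rangle\le\beta\min\{2H,SA/K\}\le2K\beta=:\gamma .$$
Also $\langle\mu_t,d_t\rangle\le K\beta+4M\beta\sqrt{HSA}/\Lambda=\frac32K\beta$, and $\mathsf P_{1/2}=16KT\beta$. Lemma C.1 gives regret at most $(16+6+4)KT\beta$. ∎

### C.4 Tabular Losses

**Lemma C.2 (Clipping Bias Is Lipschitz).** For tabular losses, if $\tau$ and $\tau'$ differ in at most $k$ state-action pairs, then $|b_M(\tau)-b_M(\tau')|\le3kM^{1-\varepsilon}/H$.

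*Proof.* Let $R,R'$ be the returns of $\tau,\tau'$ on the same table. Then $\|R-R'\|_\varepsilon\le2k/H$. The map $x\mapsto x-\mathrm{clip}_M(x)$ is $1$-Lipschitz and vanishes on $[-M,M]$. By Hölder's and Markov's inequalities, the difference is at most
$$\mathbb E_t\big[|R-R'|\,\mathbb 1\{\max(|R|,|R'|)>M\}\big]\le\frac{2k}H(2M^{-\varepsilon})^{1/q}\le\frac{3k}HM^{1-\varepsilon}.\qquad∎$$

**Lemma C.3 (Long-lasting Effects Are Weak).** For every $j\ge0$,
$$\sum_{s,a}\mu_t^2\,\mathbb E_t(\xi_t^j)^2\le4H2^{-j}\log S,\qquad\sum_{s,a}\mu_t\,\mathbb E_t|\xi_t^j|\le2H2^{-j/2}\sqrt{\log S}.$$

*Proof.* Work conditionally on $\mathcal F_{t-1}$, and let $\delta_h=\sum_{s\in\mathcal S_h,a}\mu_t(s,a)|\xi^j_t(s,a)|$. It suffices to prove
$$\sum_h\mathbb E\delta_h^2\le4H2^{-j}\log S .$$
The first claim then follows from $\|\cdot\|_2\le\|\cdot\|_1$, and the second from Cauchy–Schwarz. For $j=0$ the display holds because $\delta_h\le2$.

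For $j\ge1$, we have $\delta_h=\|\mathbb P(a_h=\cdot\mid s_h,s_{k_j})-\pi_t(\cdot\mid s_h)\|_1$. Pinsker's inequality gives $\mathbb E\delta_h^2\le2I(a_h;s_{k_j}\mid s_h)$.

Split the layers $0,\dots,H-1$ into consecutive blocks of length $2^{j-1}$, the last possibly shorter. If $k$ is the first layer after the block of $h$, then $h<k\le k_j$. Data processing and the Markov property give
$$I(a_h;s_{k_j}\mid s_h)\le I(a_h;s_k\mid s_h)\le\mathrm{Ent}(s_k\mid s_h)-\mathrm{Ent}(s_k\mid s_{h+1}),$$
where $\mathrm{Ent}$ is Shannon entropy. Over one block, this telescopes to at most $\log S$. The last block contributes zero because $s_H$ is deterministic, and there are at most $H2^{1-j}$ other blocks. ∎

*Proof of the upper bound in Theorem 4.3.* Let $H'=H(2H)^{(q-4)_+/2}$ and $\beta=(SAH'/T)^{1/q}$. Then
$$1\le T\beta\le\sqrt2\,H^{(2\alpha-3/2)_+}\Phi.$$
If $\beta>1$, the trivial bound suffices. Otherwise set $\kappa=1$ and $\Lambda=8H'\beta^{1-q}\ge8$. Define $M_j$ by $M_j^{1-\varepsilon}=\beta2^{-j/2}$, and put
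$$e_t=\frac{3\beta}H\sum_{j=0}^J2^{j/2}\,\mathbb E_t|\xi_t^j|,\qquad v_t=(J+1)\sum_{j=0}^JM_j^{2-\varepsilon}\,\mathbb E_t(\xi_t^j)^2 .$$

**Bounding the Bias** Fix $(s,a)$ in layer $h$. Let $\mathcal G_0$ be generated by the whole trajectory. For $j\ge1$, let $\mathcal G_j$ be generated by its prefix up to $s_h$ and its suffix from $s_{k_j}$. These $\sigma$-fields decrease, and the Markov property gives $\xi_t^j=\mathbb E_t[\xi^0_t\mid\mathcal G_j]$. Since $\sum_j(\xi_t^j-\xi_t^{j+1})=\xi^0_t$,
$$\bar Q_t-\mathbb E_tG_t^{\rm tab}=\sum_j\mathbb E_t\big[b_{M_j}(\xi_t^j-\xi_t^{j+1})\big]=\sum_j\mathbb E_t\big[\big(b_{M_j}-\mathbb E_t[b_{M_j}\mid\mathcal G_{j+1}]\big)\xi_t^j\big].$$
Two trajectories in the same atom of $\mathcal G_{j+1}$ differ in at most $2^j$ pairs. By Lemma C.2, the absolute bias is at most $e_t$. We may therefore take $\gamma=0$.

**Bounding the Second Moment** Since $\xi_t^{j+1}$ is a conditional expectation of $\xi_t^j$, we have $\mathbb E_t(\xi_t^j-\xi_t^{j+1})^2\le\mathbb E_t(\xi_t^j)^2$. Cauchy–Schwarz and (6) now give $\mathbb E_t(G_t^{\rm tab})^2\le v_t$.

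**Combining the Bounds** Note that $M_j^{2-\varepsilon}=\beta^{2-q}2^{j(q-2)/2}$. Lemma C.3 gives
$$\langle\mu_t,e_t\rangle\le6(J+1)\beta\sqrt{\log S}$$
and, because $2^J\le2H$,
$$\langle\mu_t^2,v_t\rangle\le4(J+1)\beta^{2-q}H\log S\sum_{j=0}^J2^{j(q-4)/2}\le4(J+1)^2\beta^{2-q}H'\log S .$$
This geometric sum is the source of the threshold $q=4$, that is, $\varepsilon=4/3$.

It follows that $\langle\mu_t,d_t\rangle\le8(J+1)^2\beta\log S$. Finally, $\Lambda SA=8T\beta$, so Lemma C.1 gives
$$\mathrm{Reg}_T(\pi)\le8T\beta\log T+2+32(J+1)^2T\beta\log S\le C\iota\,T\beta .\qquad∎$$

## D Auxiliary Lemmas

**Lemma D.1 (Marton, 1986).** Let $U$ be a product law on $[B]^N$, and let $\rho$ be any law on this set. Some coupling of $\rho$ and $U$ has expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(\rho\|U)/2}$.

**Lemma D.2 (Rosenthal, 1970).** For independent centered variables $Z_i$ and real $k\ge2$,
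$$\mathbb E\Big|\sum_iZ_i\Big|^k\le C_k\Big(\sum_i\mathbb E|Z_i|^k+\Big(\sum_i\mathbb EZ_i^2\Big)^{k/2}\Big),$$
where $C_k$ depends only on $k$.

**Lemma D.3 (Bretagnolle–Huber; Lattimore & Szepesvári, 2020, Theorem 14.2).** For every event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

**Lemma D.4 (FTRL; Lattimore & Szepesvári, 2020, Theorem 28.5).** Let $\mu_t$ minimize $\langle x,\sum_{i<t}g_i\rangle+\Lambda\Psi(x)$ over a convex set $\Omega$, where $\Psi$ is convex and differentiable at the iterates. Let $D_\Psi$ be its Bregman divergence. Then for every $x\in\Omega$,
$$\sum_t\langle\mu_t-x,g_t\rangle\le\Lambda\big(\Psi(x)-\Psi(\mu_1)\big)+\sum_t\big(\langle\mu_t-\mu_{t+1},g_t\rangle-\Lambda D_\Psi(\mu_{t+1},\mu_t)\big).$$
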